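# Tight Bounds for Syntax-Directed Hashing Modulo Context-Sensitive α-Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-sensitive α-equivalence compares open λ-terms inside the contexts that bind their variables. Blaauwbroek, Olšák and Geuvers hash all subterms of a term of size $n$ modulo this relation in $O(n\log n)$ time. We ask how much a de Bruijn subterm must be told about its context before it can hash its own nodes. The answer is $\Theta(\log^2 n)$ bits. The lower bound holds on average over the nodes of a worst-case term, for randomized schemes with error $1/3$, and even if every variable carries its index, its level and a unique binder name. It follows that an algorithm that moves data only by value along the edges of the syntax tree must move $\Omega(n\log n)$ words. We match this with a four-pass algorithm that uses a random hash function. We also show that the original globalization algorithm takes $\Omega(n\log n)$ steps for every choice of term summary. We do not claim a time lower bound for unrestricted random-access machines.

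## 1 Introduction

The subtrees of a first-order term can be hashed in one bottom-up pass that moves a single hash along each edge. Binders spoil this. Blaauwbroek, Olšák and Geuvers [4] show that Merkle hashing of de Bruijn terms gives both false positives and false negatives. They define the intended relation, *context-sensitive α-equivalence*, in terms of forks and prove that it equals bisimilarity. Their *globalization* algorithm then hashes a term by sweeping over each node up to $O(\log n)$ times.

This paper asks whether a cleverer arrangement of a few Merkle-style passes would be enough. We show that it would not. If each pass moves a constant number of words along each edge, then $\Theta(\log n)$ passes are necessary and sufficient.

### 1.1 Problem Description

Consider the following term and its de Bruijn form.

$$\lambda y.\ (\lambda x.\ x\ y)\ (\lambda z.\ \lambda x.\ x\ y)\qquad\qquad \lambda\ (\lambda\ \underline0\ \underline1)\ (\lambda\ \lambda\ \underline0\ \underline2)\tag{1}$$

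The two copies of $\lambda x.\ x\ y$ form a *fork*: they could be shared by a *let* placed just below $\lambda y$. The two copies of $x\ y$ must therefore receive the same hash, although one reads $\underline0\ \underline1$ and the other $\underline0\ \underline2$.

Suppose we cut out such a subterm and hand it to a separate process, which must hash all of its nodes. The process needs a message about the missing context. We call this message a *context summary*. Globalization supplies a hash for every free variable, and there can be $\Omega(n)$ of those. How short can the message be?

### 1.2 The Cost of a Fork

In (1), the variable $x$ has the same de Bruijn index in both copies but different de Bruijn levels. For $y$ the opposite holds. Indices are stable below a fork and levels are stable above it, so a subterm would like to know where the fork is. Saying so takes $\Theta(\log n)$ bits. A fork only doubles the size of a term, so $\Theta(\log n)$ forks can be nested.

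This count is not yet a lower bound. A subterm could number its free variables in order of first occurrence, which no fork disturbs. The rest of the term could inspect the subterm and tailor a short message to it. Our proof rules out all such shortcuts by making the subterm agree with a sibling that uses an independent random set of variables.

### 1.3 Traffic versus Running Time

A context summary is defined without reference to a machine. Its length bounds the *traffic* of any *syntax-directed* algorithm, meaning one that passes data by value between neighbouring nodes of the syntax tree. Examples are repeated folds, attribute grammars [12], and zippers with finitely many word-sized registers.

Algorithms that consult a shared table, pass an environment by reference, or jump from a variable to its binder are outside this model. The traffic bound does not constrain their running time. Globalization passes its substitutions by reference, so we prove a separate bound for it on the same family of terms.

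### 1.4 Context-Sensitive versus Ordinary α-Equivalence

When binders have unique names, the hash of a subterm modulo ordinary α-equivalence depends on that subterm alone [13]. Our results therefore measure the price of context sensitivity, which [4, §1.5] discusses qualitatively.

| What the variables carry | Summary, ordinary | Summary, context-sensitive |
|---|---|---|
| unique names only | empty | $\Omega(n)$ bits |
| indices, levels and unique names | empty | $\Theta(\log^2 n)$ bits |

The upper bound in the last row uses only the indices.

### 1.5 Contributions

We prove that context summaries need $\Omega(\log^2 n)$ bits and that syntax-directed hashing needs $\Omega(n\log n)$ words of traffic (Theorem 3.3 and Corollary 3.4). A new algorithm attains both bounds (Theorem 4.6). Traffic becomes $\Omega(n^2)$ bits if variables carry only names, or if a de Bruijn term is processed by one upward and one downward pass (Section 3.3). Finally, no term summary makes globalization asymptotically faster (Theorem 3.8). We know of no earlier superlinear lower bound for this hashing problem.

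Section 2 fixes the models, Section 3 states the lower bounds, and Section 4 develops the algorithm. The main proofs are sketched in Section 5 and given in full in Appendix A.

## 2 Definitions

Logarithms are binary, and $[N]=\{1,\dots,N\}$. We fix a bound $n$ on the number of nodes in a term. A *word* has $\lceil\log n\rceil$ bits. All parties know $n$ and share a random string $\omega$ that is independent of the input.

### 2.1 Terms, Nodes and Equivalence

Terms are given by $t::=\underline i\mid t\ t\mid\lambda\ t$, although we write examples with names. A *node* $v$ is a closed term together with a position in it. The subterm at that position is the *subject* of $v$, and $vq$ is the node at position $q$ of the subject. A *binder* is a λ-node. A binder is *free in* $v$ if it is a proper ancestor of $v$ and binds a variable in the subject of $v$. The node $v$ is *open* if it has a free binder, and *closed* otherwise.

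**Definition 2.1 (equivalence [4]).** A binder has a transition $\downarrow$ to its body. An application has transitions $\swarrow$ and $\searrow$ to its children. A variable has a transition $\uparrow$ to its binder. *Context-sensitive α-equivalence*, written $u\sim v$, is bisimilarity for these transitions.

**Observation 2.2.** If $u\sim v$, then their subjects have the same *skeleton* (the tree with indices erased), and $uq\sim vq$ for every position $q$ in it. Two variables are equivalent exactly when their binders are.

To strengthen the lower bound, we allow extra information in the input.

**Definition 2.3 (decorated term).** In a *decorated* term, every node is labeled with its depth and with the number of binders above it. The binders carry distinct names from $[n]$. Each variable carries the name of its binder in addition to its index.

These labels determine the de Bruijn levels. A scheme for decorated terms must work for every choice of names.

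### 2.2 Context Summaries

**Definition 2.4 (summary scheme).** A *summary scheme* consists of two arbitrary functions.

- The *encoder* sees $\omega$ and a node $v$, including its entire term. It outputs a bit string $A(v)$.
- The *decoder* sees only $\omega$, $A(v)$ and the subject of $v$. It outputs a hash for every node $vq$.

The scheme has *error* $\varepsilon$ if the following holds for all $v,v',q,q'$. With probability at least $1-\varepsilon$, the hashes obtained for $vq$ and $v'q'$ are equal exactly when $vq\sim v'q'$.

Hashes may have any length. Our lower bounds use the guarantee only for two nodes of the same term, so they also apply to partitioning a single term. Our upper bound covers nodes of independently hashed terms.

### 2.3 Syntax-Directed Algorithms

**Definition 2.5 (syntax-directed algorithm).** Every node has unbounded private memory, which initially holds its own symbol and labels. A token enters the root with an empty message. The node holding the token performs an arbitrary computation and sends the token, with a message, to its parent or to a child. When the root returns the token, every node must hold its hash. Error is defined as above.

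A move with an $m$-bit message costs $m+1$. The *traffic* is the total cost.

An *upward pass* is a left-to-right depth-first traversal whose downward messages are empty. A *downward pass* is defined symmetrically.

**Observation 2.6.** A syntax-directed algorithm yields a summary scheme with the same error, in which $|A(v)|$ is at most twice the cost of the moves that enter $v$ from above.

*Proof.* Concatenate the messages of these moves, writing $b_1\cdots b_m$ as $1b_1\cdots1b_m0$. The decoder replays the algorithm inside the subject. ∎

## 3 Lower Bounds Through Nested Forks

### 3.1 A Family of Hard Terms

For $X=\{i_1<\dots<i_r\}\subseteq[N]$, let

$$L_X=\underbrace{\lambda\cdots\lambda}_{N}\ (\underline0\ x_{i_1}\cdots x_{i_r}).$$

We call the $N$ leading binders the *padding*. They ensure that whatever the variables need to know must cross many edges.

**Definition 3.1 (nested forks).** Given $X,Y\subseteq[N]$ and thresholds $0<\tau_1<\dots<\tau_k<\tau_{k+1}=N$, define

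$$\begin{aligned}
T_0&=\lambda x_{\tau_1}\cdots\lambda x_1.\ L_X\ L_Y,\\
T_j&=\lambda x_{\tau_{j+1}}\cdots\lambda x_{\tau_j+1}.\ T_{j-1}\ (\lambda z.\ T_{j-1})\qquad(1\le j\le k),\\
t&=T_k\ T_k .
\end{aligned}$$

Each half of $t$ contains $2^k$ copies of $T_0$. We address them by $a\in\{0,1\}^k$, where $a_j=1$ means that the copy lies below the binder $\lambda z$ of $T_j$. In copy $a$, the variable $x_i$ has de Bruijn index $N+\varphi_a(i)-1$, where

$$\varphi_a(i)=i+\sum_{j:\ \tau_j<i}a_j .$$

**Lemma 3.2.** For $N\ge5$, the term $t$ has at most $16\cdot2^kN$ nodes. An occurrence of $x_i$ and an occurrence of $x_{i'}$ in $t$ are equivalent if and only if $i=i'$.

### 3.2 The Main Bound

**Theorem 3.3.** For every summary scheme for decorated terms with error at most $1/3$, there is a term of size at most $n$ whose nodes satisfy

$$\sum_v\mathbb E_\omega|A(v)|=\Omega(n\log^2 n).$$

Observation 2.6 turns this into a bound on algorithms.

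**Corollary 3.4.** Every syntax-directed algorithm with error at most $1/3$ has expected traffic $\Omega(n\log^2n)$ bits on some term of size at most $n$, even if terms are decorated. If its messages have $O(1)$ words, it needs $\Omega(n\log n)$ moves, and hence $\Omega(\log n)$ passes.

**Remark 3.5.** For structure sharing, one might settle for any capture-free renaming under which equivalent subterms become syntactically equal. Summaries for computing such a renaming obey the same bound. The proof only compares occurrences of variables $x_i$ and $x_{i'}$. The renaming gives all occurrences of $x_i$ one name. It also separates $x_i$ from $x_{i'}$ when $i\ne i'$, because both are free in $L_X\ L_Y$.

### 3.3 Named Variables and Two Passes

The algorithm of Section 4 uses de Bruijn indices and goes up and down the term twice. Giving up either feature is expensive.

**Theorem 3.6.** Suppose that variables carry unique binder names but neither indices nor levels. Then every summary scheme with error at most $1/3$ has $\sum_v\mathbb E|A(v)|=\Omega(n^2)$ on some term of size at most $n$.

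**Theorem 3.7.** Consider an algorithm for de Bruijn terms that consists of one upward pass followed by one downward pass and has error at most $1/3$. Its expected traffic is $\Omega(n^2)$ bits on some term of size at most $n$. This holds even if every node knows its depth and the number of binders above it.

### 3.4 Globalization

We recall the algorithm of [4, §3.2]. It is parameterized by a *term summary*, which is any function of subjects that agrees on fork-equivalent nodes. It walks down the term with a current root $r$ and a list of pending substitutions. The set $\mathrm{SCC}(r)$ consists of the positions that can be reached from $r$ through open subterms only. A subterm at a non-root position of this set is a *duplicate* if a second such position has the same term summary.

On reaching a duplicate or a closed subterm, the algorithm applies the pending substitutions and makes the result, which is closed, the new root. A substitution visits at least the nodes on the paths to the variables that it replaces.

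Taking size as the term summary gives $O(\log n)$ visits per node [4]. A more discriminating summary does not help, even if it is free to compute.

**Theorem 3.8.** For every term summary, the substitutions made by globalization perform $\Omega(n\log n)$ visits on some term of size at most $n$.

## 4 Hashing in Four Passes

We give each binder a name that forks do not change. The names are chosen so that those in scope at any node form only $O(\log n)$ intervals. We then show that one hash per interval captures the rest of the context.

### 4.1 Keys and Anchors

**Definition 4.1 (key).** The *key* $\kappa(v)$ is a pair of integers, ordered lexicographically. Its first component is the *rank* $\mathrm{rk}(v)$.

- A variable has key $(0,0)$.
- A binder whose body has key $(\rho,\ell)$ has key $(\rho,\ell+1)$.
- An application whose children both have rank $\rho$ has key $(\rho+1,0)$. If the ranks differ, it has the larger of the two keys.

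The rank is the Strahler number of the skeleton [7].

**Definition 4.2 (shape and anchor).** The *shape* $\mathrm{sh}(v)$ is the subject of $v$ with each index replaced by the key of its binder. If $v$ is open, its *anchor* $\mathrm{an}(v)$ is its nearest free binder.

**Lemma 4.3.** We have $u\sim v$ if and only if $\mathrm{sh}(u)=\mathrm{sh}(v)$ and, in case the nodes are open, $\mathrm{an}(u)\sim\mathrm{an}(v)$.

In (1), both binders $\lambda x$ have key $(1,1)$, and $\lambda y$ has key $(2,1)$. Both copies of $\lambda x.\ x\ y$ therefore have shape $\lambda\,((1,1)\ (2,1))$ and anchor $\lambda y$.

### 4.2 One Hash per Rank

Using Lemma 4.3 directly would require a hash for every binder in scope. We avoid this by skipping anchors.

**Definition 4.4 (exit and code).** The *exit* $\mathrm{ex}(v)$ is the last node of rank $\mathrm{rk}(v)$ in the sequence $v,\mathrm{an}(v),\mathrm{an}(\mathrm{an}(v)),\dots$. Define

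$$\mathrm{code}(v)=\begin{cases}\langle\mathrm{sh}(v),\bot\rangle&\text{if $v$ is closed,}\\ \langle\mathrm{sh}(v),\mathrm{code}(\mathrm{ex}(\mathrm{an}(v)))\rangle&\text{otherwise.}\end{cases}$$

Write $e_\rho(v)$ for the nearest proper ancestor of $v$ of rank $\rho$, if there is one.

**Lemma 4.5.**

1. We have $u\sim v$ if and only if $\mathrm{code}(u)=\mathrm{code}(v)$.
2. If $v$ is open and its anchor has rank $\rho$, then $\mathrm{ex}(\mathrm{an}(v))=\mathrm{ex}(e_\rho(v))$.

### 4.3 The Algorithm

Shapes and codes are represented by Merkle hashes. These are computed with a random function to $\lceil5\log n\rceil+4$ bits, taken from $\omega$.

1. **Up.** Each node computes its key and sends it to its parent.
2. **Down.** For each rank $\rho$, the node $v$ receives the set of all $\ell$ such that a binder strictly above $v$ has key $(\rho,\ell)$. This set is an interval and is sent by its endpoints. A variable $\underline i$ selects the $(i+1)$-st smallest key received, which is the key of its binder.
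3. **Up.** Each node $v$ sends the hash of $\mathrm{sh}(v)$. For each rank, it also sends the largest key of that rank occurring in $\mathrm{sh}(v)$. The node is open exactly when one of these keys exceeds $\kappa(v)$. The least rank at which this happens is the rank of its anchor.
4. **Down.** Each node $v$ receives a table $E$, where $E[\rho]$ is the hash of $\mathrm{code}(\mathrm{ex}(e_\rho(v)))$. It computes the hash of $\mathrm{code}(v)$ by Lemma 4.5(2) and outputs it. If $v$ is closed or its anchor has rank greater than $\mathrm{rk}(v)$, it stores this hash in $E[\mathrm{rk}(v)]$. It then sends $E$ to its children.

**Theorem 4.6.** On de Bruijn terms of size at most $n$, this algorithm always gives equivalent nodes equal hashes and has error at most $n^{-3}$. Its messages have $O(\log^2n)$ bits. It therefore has traffic $O(n\log^2n)$ bits and yields context summaries of $O(\log^2n)$ bits. It can also be arranged as $O(\log n)$ passes with messages of $O(1)$ words.

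## 5 Sketch of the Proofs

For Theorem 3.3, we choose $X$, $Y$ and the thresholds at random. We compare $L_X$ in copy $a$ with $L_Y$ in the complementary copy, so that each fork shifts exactly one of the two. Each subject displays a random set of indices with a few extra gaps, and the gaps reveal at most one bit per fork. The hashes, however, show which indices denote equivalent variables. That is enough to find every threshold by binary search. The remaining $\Omega(\log^2n)$ bits must have come from the two summaries.

For Theorem 4.6, the nodes of maximal rank in a subject form a single path. A binder is therefore located inside its exit by its key alone, and skipping to the exit loses nothing. Moreover, a variable bound at rank $\rho$ is free in every node between it and its binder. This forces the binder and the nearest ancestor of rank $\rho$ to have the same exit.

## 6 Related and Future Work

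**Hashing and sharing of λ-terms.** The closest work is [4], which supplies the equivalence, forks and the $O(n\log n)$ algorithm. Maziarz et al. [13] hash modulo ordinary α-equivalence in $O(n\log^2n)$ time, and [15] gives faster methods for that relation. Condoluci, Accattoli and Sacerdoti Coen [6] compare two shared terms in linear time. Groote, Martens and de Vink [11] prove an $\Omega(n\log n)$ bound for partition refinement. Their bound concerns a different class of algorithms and general transition systems.

**Labeling schemes.** Distance and level-ancestor labels for trees have length $\Theta(\log^2n)$ [1, 8, 9]. Our hard terms resemble the $(h,M)$-trees of Gavoille et al. [9], and our per-rank tables resemble labels built from path decompositions. The source of hardness is different. A distance label must help locate the point where two root paths diverge, whereas our two subjects diverge at the root and know the unique names of their binders. What they lack is which *different* binders are equivalent. A context summary may also depend on the subject, which its decoder sees in full.

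**Borrowed techniques.** Naming a binder by a quantity computed from its body appears in [3, 16]. Anchors are the loop heads of interval analysis [5], and chains of anchors are closely related to the abstraction prefixes of Grabmayer and Rochel [10]. Lemma A.1 is the standard argument for random access codes and augmented indexing [2, 14].

**Open questions.** We have not determined the leading constant in $\Theta(\log^2n)$. We do not know whether three passes (down, up, down) can work with polylogarithmic messages. We also do not know the optimal traffic for ordinary α-equivalence on decorated terms, where summaries give no bound.

## References

1. S. Alstrup, I. L. Gørtz, E. B. Halvorsen, E. Porat. Distance labeling schemes for trees. ICALP 2016.
2. A. Ambainis, A. Nayak, A. Ta-Shma, U. Vazirani. Dense quantum coding and quantum finite automata. *J. ACM* 49, 2002.
3. E. Axelsson, K. Claessen. Using circular programs for higher-order syntax. ICFP 2013.
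4. L. Blaauwbroek, M. Olšák, H. Geuvers. Hashing modulo context-sensitive α-equivalence. PLDI 2024. arXiv:2401.02948.
5. A. L. Buchsbaum, L. Georgiadis, H. Kaplan, A. Rogers, R. E. Tarjan, J. R. Westbrook. Linear-time pointer-machine algorithms for path-evaluation problems on trees and graphs. arXiv:cs/0207061.
6. A. Condoluci, B. Accattoli, C. Sacerdoti Coen. Sharing equality is linear. PPDP 2019.
7. J. Esparza, M. Luttenberger, M. Schlund. A brief history of Strahler numbers. LATA 2014.
8. O. Freedman, P. Gawrychowski, P. K. Nicholson, O. Weimann. Optimal distance labeling schemes for trees. PODC 2017.
9. C. Gavoille, D. Peleg, S. Pérennes, R. Raz. Distance labeling in graphs. *J. Algorithms* 53, 2004.
10. C. Grabmayer, J. Rochel. Maximal sharing in the lambda calculus with letrec. ICFP 2014.
11. J. F. Groote, J. Martens, E. P. de Vink. Lowerbounds for bisimulation by partition refinement. *Log. Methods Comput. Sci.* 19, 2023.
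12. D. E. Knuth. Semantics of context-free languages. *Math. Systems Theory* 2, 1968.
13. K. Maziarz, T. Ellis, A. Lawrence, A. Fitzgibbon, S. Peyton Jones. Hashing modulo alpha-equivalence. PLDI 2021.
14. P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.* 57, 1998.
15. purplesyringa. Faster comparison modulo α-equivalence. https://purplesyringa.moe/blog/faster-comparison-modulo-alpha-equivalence/
16. M. Sato, R. Pollack. External and internal syntax of the λ-calculus. *J. Symbolic Comput.* 45, 2010.

## A Proofs

### A.1 Nested Forks Force Long Summaries

We write $H$ for Shannon entropy and $I$ for mutual information.

**Lemma A.1.** Let $Z$ be uniform on $\{0,1\}^M$, let $W$ be a random variable, and let $A,A'$ be random bit strings. Suppose that each $Z_i$ can be guessed from $W,A,A',Z_1,\dots,Z_{i-1}$ with error at most $2/5$. Then

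$$\mathbb E(|A|+|A'|)\ \ge\ \frac M{70}-\frac{I(Z;W)}2-1.$$

*Proof.* The binary entropy of $2/5$ is less than $34/35$. The chain rule and Fano's inequality give $H(Z\mid W,A,A')\le34M/35$. Hence

$$H(A,A')\ge I(Z;A,A'\mid W)\ge M/35-I(Z;W).$$

The pair $(A,A')$ has a prefix-free encoding of length $2|A|+2|A'|+2$. The expected length of this encoding is at least $H(A,A')$. ∎

**Proof of Lemma 3.2.** The term $L_X\ L_Y$ has at most $6N+3$ nodes. The term $T_k$ consists of $2^k$ copies of it, at most $2^k$ copies of each binder $\lambda x_i$, and two nodes for each of $2^k-1$ forks. So $t$ has at most $2^{k+1}(7N+5)\le16\cdot2^kN$ nodes.

Relate two nodes if they occupy the same position in two occurrences of the same $T_j$. Any two copies of $\lambda x_i$ are related, so the relation is preserved by $\uparrow$ as well as by the downward transitions. It is thus a bisimulation, and all occurrences of $x_i$ are equivalent by Observation 2.2. The size of the subject of $\lambda x_i$ increases strictly with $i$, which gives the converse. ∎

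**Proof of Theorem 3.3.** Let $N=11k2^k+1$, and take the largest $k$ with $16\cdot2^kN\le n$. Increasing $k$ by one multiplies $2^kN$ by at most $8$. Hence $2^kN\ge n/128$ and $k=\Theta(\log n)$.

*The distribution.* For $j\in[k]$ and $0\le g<2^k$, let *cell* $(j,g)$ be the eleven consecutive integers ending in $11((j-1)2^k+g+1)$. Make the following choices independently and uniformly:

- numbers $m_1,\dots,m_k\in\{0,\dots,2^k-1\}$;
- sets $X,Y\subseteq[N]$.

Let $\tau_j$ be the last element of cell $(j,m_j)$, and build $t$ as in Definition 3.1. Name its binders by a uniformly random injection into $[n]$. Let $Z$ be the $k^2$ bits of $m_1,\dots,m_k$, each number written with its most significant bit first.

Fix $a\in\{0,1\}^k$ and $p\in[N]$. Let $\bar a$ be the complement of $a$, and let $|a|$ be the number of ones in $a$. Define two nodes:

- $v$ is the $p$-th padding binder of $L_X$ in copy $a$ of the left half of $t$;
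- $v'$ is the $p$-th padding binder of $L_Y$ in copy $\bar a$ of the right half.

We apply Lemma A.1 to $A(v)$ and $A(v')$.

*The subjects reveal little.* Put $U=\varphi_a(X)$ and $V=\varphi_{\bar a}(Y)$. Let $\nu$ list the binder names on the two paths from the root to the ends of these two paddings. The paths share no binder and contain $4N+k$ binders in total. So $\nu$ is a uniform sequence of $4N+k$ distinct names, independent of $(Z,X,Y)$.

Set $W=(U,V,\nu,\omega)$. The depths of $v$ and $v'$, and the numbers of binders above them, do not depend on the random choices. Thus $W$ determines both decorated subjects.

Since $U\subseteq[N+|a|]$ and $V\subseteq[N+k-|a|]$, we have $H(U,V)\le2N+k$. Given $Z$, the maps $\varphi_a$ and $\varphi_{\bar a}$ are fixed injections, so $H(U,V\mid Z)=2N$. Therefore

$$I(Z;W)=I(Z;U,V)\le k .$$

*The hashes reveal much.* Suppose we know the bits of $m_j$ that precede a given bit. Let $g$ be the $k$-bit number formed by those bits, then a one, then zeros. The given bit is one exactly when $g\le m_j$. We decide this as follows.

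Put $s=a_1+\dots+a_{j-1}$ and $\bar s=j-1-s$. Among the last ten elements of cell $(j,g)$, find the least $i$ with

$$i+s\in U\quad\text{and}\quad i+\bar s\in V.\tag{2}$$

These elements of $U$ and $V$ identify one variable in each subject. Run the decoder on both subjects, and guess that $g\le m_j$ exactly when the two variables get equal hashes. If no $i$ satisfies (2), guess arbitrarily.

Every element of the cell is greater than $\tau_1,\dots,\tau_{j-1}$ and smaller than $\tau_{j+1}$. There are two cases.

- **Case $g\le m_j$.** Then $i\le\tau_j$, so $\varphi_a(i)=i+s$ and $\varphi_{\bar a}(i)=i+\bar s$. Condition (2) says that $i\in X$ and $i\in Y$. Both variables are occurrences of $x_i$.
- **Case $g>m_j$.** Then $i-1>\tau_j$, because $i-1$ also lies in the cell. If $a_j=0$, then $\varphi_a(i)=i+s$ and $\varphi_{\bar a}(i-1)=i+\bar s$, so (2) says that $i\in X$ and $i-1\in Y$. If $a_j=1$, it says that $i-1\in X$ and $i\in Y$. Either way, one variable is $x_i$ and the other is $x_{i-1}$.

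By Lemma 3.2, the two variables are equivalent exactly when $g\le m_j$.

Given $Z$, the ten candidates satisfy (2) independently, each with probability $1/4$. So none does with probability $(3/4)^{10}<1/15$. The chosen pair of variables depends on the term but not on $\omega$, so comparing their hashes errs with probability at most $1/3$. The guess is therefore wrong with probability at most $1/15+1/3=2/5$.

*Summation.* Lemma A.1 gives

$$\mathbb E\big(|A(v)|+|A(v')|\big)\ge k^2/70-k/2-1 .$$

The $2^kN$ choices of $(a,p)$ involve pairwise distinct nodes. The expected total length of all summaries is thus $\Omega(2^kNk^2)=\Omega(n\log^2n)$. Some decorated term attains at least this average. ∎

### A.2 Named Variables, Two Passes and Globalization

**Proof of Theorem 3.6.** Take $Z$ uniform on $\{0,1\}^N$. Let $\pi$ be the permutation of $[2N]$ that swaps $2i-1$ and $2i$ exactly when $Z_i=1$. Consider the term $T\ T$ of size $\Theta(N)$, where

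$$T=\lambda x_{2N}\cdots\lambda x_1.\ (\lambda^N.\ x_1\cdots x_{2N})\ (\lambda^N.\ x_{\pi(1)}\cdots x_{\pi(2N)})$$

and $\lambda^N$ denotes $N$ padding binders. In the first copy of $T$, give $x_i$ the name $i$. In the second, give $x_{\pi(i)}$ the name $2N+i$. Give the padding binders fixed further names.

For $p\in[N]$, take the $p$-th binder of the left padding in the first copy and of the right padding in the second. As named terms, their subjects do not depend on $Z$. Their $2i$-th variables are equivalent exactly when $Z_i=0$. By Lemma A.1 with $W=\omega$, the two summaries have expected total length at least $N/70-1$. Now sum over $p$ and fix a value of $Z$ that attains the average. ∎

**Proof of Theorem 3.7.** Let $X$ be a uniform subset of $\{2,\dots,N\}$. For $2\le i\le N$, put

$$\begin{aligned}
C_i&=\lambda x_{i-1}\cdots\lambda x_1.\ x_1\ L_X,\\
t_i&=\lambda x_N\cdots\lambda x_{i+1}.\ (\lambda x_i.\ (\lambda\,\underline0)\ C_i)\ (\lambda x_i.\ (\lambda\lambda\,\underline0)\ C_i).
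\end{aligned}$$

The term $t_i$ has size $\Theta(N)$ and contains two occurrences of $x_1$. We claim that they are equivalent exactly when $i\notin X$.

If $i\notin X$, the two copies of $C_i$ have the same free binders. Pairing their corresponding nodes, and adding the identity relation, gives a bisimulation. If $i\in X$, equivalence of the occurrences of $x_1$ would pass to their binders, then to the occurrences of $x_i$, and then to the two binders $\lambda x_i$. These have different skeletons, which proves the claim.

The de Bruijn form of $L_X$, its depth $N+2$ and the number $N$ of binders above it are the same in both copies and for every $i$. Hence the $p$-th padding binder sends the same upward message $A$ in all these cases.

From $A$, $i$ and $\omega$ we can replay both passes on all of $t_i$ outside the subjects of these two binders. This yields the hashes of both occurrences of $x_1$, and so decides whether $i\in X$ with error at most $1/3$. Lemma A.1, with $W=\omega$ and $A'$ empty, gives $\mathbb E|A|\ge(N-1)/70-1$. Summing over $p$ proves the bound for $t_2$ and some $X$. ∎

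**Proof of Theorem 3.8.** Take $k$ and $N$ as in the proof of Theorem 3.3, with $X=Y=[N]$ and any thresholds. Fix a copy of $T_0$ and follow the walk towards it. For $j\in[k]$, let $C$ be the copy of $T_{j-1}$ on this path, and put $y_j=x_{\tau_j+1}$.

We claim that $y_j$ has been replaced throughout $C$ before the walk passes the top binder of $C$. Suppose it is still pending when the walk arrives at $C$. Then the current root $r$ is at or above the binder of $y_j$, and the walk has met no closed subterm since $r$.

Both copies of $T_{j-1}$ in this $T_j$ contain $y_j$ free, as does $\lambda z.\ T_{j-1}$. So both copies lie in $\mathrm{SCC}(r)$. Earlier substitutions have treated them alike, so they form a fork and have the same term summary. Thus $C$ is a duplicate and the substitution is applied, which proves the claim.

For $j>1$, the variable $y_{j-1}$ is bound within $C$, so it can only be replaced later. The variables $y_k,\dots,y_1$ are therefore replaced by $k$ different substitutions. Each is applied to a term that contains our copy of $T_0$, and each must visit the $N$ padding binders of its $L_X$. Over all copies, this gives at least $k2^kN=\Omega(n\log n)$ visits. ∎

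### A.3 Correctness of the Four-Pass Algorithm

**Lemma A.2.**

1. Equivalent nodes have equal keys, and all ranks are at most $\log n$.
2. Keys do not decrease towards the root, and they increase strictly on entering a binder. Hence the binders on a root path have distinct keys. Moreover, a variable in the subject of $v$ has its binder strictly above $v$ exactly when the key of that binder exceeds $\kappa(v)$.
3. Among the binders of rank $\rho$ strictly above $v$, the second components of the keys form an interval.
4. In the subject of $v$, distinct binders of rank $\mathrm{rk}(v)$ have distinct keys.

*Proof.* Keys depend only on skeletons, and a subject of rank $\rho$ has at least $2^\rho$ leaves. This proves (1). Claim (2) is immediate from Definition 4.1.

By (2), the ancestors of a given rank are consecutive on the root path. A step to a parent of the same rank adds one to the second component if the parent is a binder, and preserves it otherwise. This proves (3).

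At most one child of a node shares its rank. So the nodes of rank $\mathrm{rk}(v)$ in the subject of $v$ form a path, and (4) follows from (2). ∎

By Lemma A.2(2), the shape of $v$ determines whether $v$ is open. It also determines the key of the anchor, which is the least key in the shape that exceeds $\kappa(v)$.

**Proof of Lemma 4.3.** Suppose that $u\sim v$. Corresponding variables have equivalent binders, and these have equal keys. So the shapes agree. If the nodes are open, their anchors bind corresponding variables and are therefore equivalent.

Conversely, assume the condition of the lemma. We show that $\{(uq,vq)\}\cup{\sim}$ is a bisimulation. Only the $\uparrow$-transitions of variables $uq$ and $vq$ need checking. Their binders $c$ and $c'$ have the same key $\kappa$, because the shapes agree.

- **Case $\kappa\le\kappa(u)$.** Then $c$ is the unique binder with key $\kappa$ on the path from $u$ to $uq$, and likewise for $c'$ in $v$. The skeletons agree, so $c=uq'$ and $c'=vq'$ for the same $q'$.
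- **Case $\kappa=\kappa(\mathrm{an}(u))$.** Then $c$ and $c'$ are the anchors, which are equivalent by assumption.
- **Case $\kappa>\kappa(\mathrm{an}(u))$.** Write $uq=\mathrm{an}(u)q'$. The equivalent variable $\mathrm{an}(v)q'$ has a binder $c''\sim c$. Its key is $\kappa>\kappa(\mathrm{an}(v))$, so $c''$ lies above $\mathrm{an}(v)$ and hence above $v$. Binders above $v$ have distinct keys, so $c''=c'$. ∎

**Proof of Lemma 4.5.** We prove (1) by induction on the depth of $u$. Either side implies that the shapes agree. For closed nodes, Lemma 4.3 then finishes the proof. Otherwise, let $c$ and $d$ be the anchors of $u$ and $v$, which have equal keys.

If $u\sim v$, then $c\sim d$. Applying Lemma 4.3 repeatedly shows that the sequences of anchors from $c$ and $d$ are equivalent term by term. They have the same ranks, so $\mathrm{ex}(c)\sim\mathrm{ex}(d)$. The codes of the exits agree by induction, and hence so do the codes of $u$ and $v$.

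If the codes of $u$ and $v$ agree, then $\mathrm{ex}(c)\sim\mathrm{ex}(d)$ by induction. By Lemma A.2(4), $c$ is the only binder with key $\kappa(c)$ in the subject of $\mathrm{ex}(c)$. The same holds for $d$ in $\mathrm{ex}(d)$. The two skeletons agree, so $c$ and $d$ occupy the same relative position. Thus $c\sim d$ by Observation 2.2, and $u\sim v$ by Lemma 4.3.

For (2), put $c=\mathrm{an}(v)$ and $e=e_\rho(v)$. If $e\ne c$, then $e$ lies strictly between $v$ and $c$, so $c$ is free in $e$. Whenever $c$ is free in a node $w$, either $\mathrm{an}(w)=c$, or $\mathrm{an}(w)$ lies strictly between $w$ and $c$. In the latter case $c$ is also free in $\mathrm{an}(w)$.

The sequence of anchors from $e$ therefore reaches $c$. Until then it stays between $e$ and $c$, where every node has rank $\rho$. Hence $\mathrm{ex}(e)=\mathrm{ex}(c)$. ∎

**Proof of Theorem 4.6.** Passes 1–3 are correct by Lemma A.2. In pass 4, the table required by a child of $v$ can differ from that of $v$ only at rank $\mathrm{rk}(v)$, where it must hold the hash of $\mathrm{code}(\mathrm{ex}(v))$.

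If $v$ is closed or its anchor has greater rank, then $\mathrm{ex}(v)=v$, and the algorithm stores the correct value. Otherwise $\mathrm{ex}(v)=\mathrm{ex}(\mathrm{an}(v))=\mathrm{ex}(e_{\mathrm{rk}(v)}(v))$ by Lemma 4.5(2), so the entry is already correct. Every node thus outputs the hash of its code.

By Lemma 4.5(1), equivalent nodes always receive equal hashes. Two terms have at most $4n$ distinct shapes and codes between them. Evaluate these so that components come first, tagging each call to the random function with its constructor. Until a collision occurs, every call has a fresh argument. A collision therefore has probability at most

$$\binom{4n}{2}\Big/(16n^5)\le n^{-3}.$$

Each message has $O(1)$ words for each of at most $\log n+1$ ranks. This gives the traffic bound, and Observation 2.6 gives the summaries.

Finally, in passes 2 and 3 the entries for different ranks are propagated independently, so each rank can have its own pass. In pass 4, a new entry of rank $\rho$ depends only on data local to the node and on entries of greater rank. That pass can therefore be split by decreasing rank. This gives $O(\log n)$ passes with messages of $O(1)$ words. ∎
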